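# SCALING LAWS WHEN THE TASK MUST BE INFERRED: MATCHING BOUNDS FOR LIBRARIES OF RANDOM TABLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Rate–distortion accounts of scaling charge a model for each missing task in proportion to its frequency. With Zipf exponent $z$, storing $k$ tasks then leaves loss of order $k^{-(z-1)}$. A language model, however, must infer its task from the text. We determine how far this lowers the excess loss over the ideal Bayesian reader. Our tasks are independent random tables with bounded, nondegenerate entries. Documents never repeat a row, and for histories of length $m$ each table has at least a constant times $m^2k$ rows. For arbitrary frequencies, a task is worth its frequency times the probability that it is identified. Storing tasks in that order is optimal up to constant factors in loss and size, against every model with the same memory, whatever its architecture. For identically distributed Zipfian tasks, the optimal exponent falls continuously from $2z-1$ to $z-1$ as $m/\log k$ grows. We give the whole curve, and a matching law for learning from unlabeled documents. When tasks differ in content, storing them by frequency can lose almost half of the exponent.

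## 1 INTRODUCTION

A common explanation of scaling laws is that models acquire tasks from the most frequent to the least, and that the remaining loss is the mass of the tasks left out (Hutter, 2021; Michaud et al., 2023). Anonymous (2026) develops this into a theory of behavior. A router sends tasks to prototypes, each prototype has a description cost, and the best loss at budget $R$ is a frontier $\varepsilon(R)$. To test the theory, that paper trains transformers on documents drawn from a library of tables. Its Eq. (5) predicts their loss as

$$L=L^\star+\varepsilon(R),\tag{1}$$

where $L^\star$ is the loss of a Bayesian reader that holds every table.

The two terms of Eq. (1) assume different information. The router behind $\varepsilon(R)$ is told the task, while the reader behind $L^\star$ infers it. The paper notes that adding them assigns every network the ideal reader's identification cost. We ask how far below Eq. (1) a model can go.

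The gap can be polynomial in the budget. A task of frequency $\rho$ that the text reveals has posterior weight near one on a fraction $\rho$ of documents, so forgetting it costs about $\rho$. A task that the text does not reveal has weight near $\rho$ on every document. Forgetting it shifts each prediction by about $\rho$ and costs about $\rho^2$.

Our main result is that, for independent random tables, no model saves more than this by over a constant factor in loss and size. A model might hope to exploit confusion between tasks by storing only the combinations of tables that the posterior uses. We rule this out by showing that the posterior's confusion matrix dominates a constant multiple of its own diagonal, for every prior and every nonempty history length. The frontier, the order of acquisition, and the exponents in model size and data follow.

## 2 Related Work

**Scaling laws.** The closest account is Anonymous (2026), whose Prediction 1 gives exponent $z-1$ for atomic Zipfian tasks. Hutter (2021) derives the data exponent $1-1/z$, and Michaud et al. (2023) derive both. Pan et al. (2025) obtain laws of this type by compressing a hierarchical source. We recover these exponents for long histories and show where they stop being optimal. Tails of squared coefficients arise in regression on additive targets (Ren et al., 2025). Here one source produces both kinds of tail and every exponent between them.

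**Inference in context.** Xie et al. (2022) treat in-context learning as inference of a latent task. Jeon et al. (2024) and Arora et al. (2024) study how Bayesian error depends on the number of examples. Wurgaft et al. (2025) and Gibson et al. (2026) compare memorizing and generalizing predictors. Bordelon et al. (2025) derive laws in width and context length for linear attention on regression tasks. Our lower bound covers all predictors with a given memory.

**Soft covering.** An i.i.d. random code approximates a product distribution with an exponent given by a maximum over Rényi orders in $[1,2]$ (Hayashi, 2011; Bastani Parizi et al., 2017). Eq. (6) has this form, with an extra term of order $1/z$. That term is the scale of a stable series (LePage et al., 1981). Those exponents describe a random approximation, whereas our converse lets the model be optimized for the library. Ma et al. (2024) use low-rank approximation to bound the error of finite Gaussian mixtures, and our prototype bound also rests on rank.

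**Borrowed tools.** Decoupling a normalizer by a Laplace integral is standard for normalized random measures (James et al., 2009). Proposition 1 is Maurey's sampling argument (see Barron, 1993). The learner in Theorem 4 follows Yang & Barron (1999).

## 3 Modeling Scaling with Latent Tasks

There are finitely or countably many tasks $t$, with *needs* $\rho_t>0$ that sum to one. A task is a table $P_t(y\mid c)$ over a finite alphabet, with one row for each of $C$ *cues*. Let $\pi$ be the default distribution and put $f_t(c,y)=P_t(y\mid c)/\pi(y)$.

Fix $0<\kappa\le1/3$. The random library $\Theta=(P_t)_t$ is **$\kappa$-flat** if its rows are independent, the law of a row depends only on $t$ and has at most $1/\kappa$ values, and for every $y$

$$\pi(y)\ge\kappa,\qquad \kappa\le f_t(c,y)\le1/\kappa,\qquad \mathbb Ef_t(c,y)=1,\qquad \operatorname{Var}f_t(c,y)\ge\kappa .$$

For example, each row of task $t$ may be a random permutation of a three-symbol distribution $p_t$ that stays away from the center and boundary of the simplex. This idealizes the *Flat* library of Anonymous (2026).

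A document draws a task $T\sim\rho$, uniformly random distinct cues $c_1,\dots,c_{m+1}$, and symbols $y_i\sim P_T(\cdot\mid c_i)$. Since no cue repeats, a row cannot be estimated in context. The *history* $h$ is the first $m$ pairs, and the *query* is $c=c_{m+1}$. The ideal reader predicts $P_\Theta(\cdot\mid h,c)=\sum_tw_tP_t(\cdot\mid c)$, where

$$w_t=\frac{X_t}{Z},\qquad X_t=\rho_t\prod_{i=1}^mf_t(c_i,y_i),\qquad Z=\sum_tX_t.\tag{2}$$

The excess loss of a model $Q$ is $\mathcal L(Q)=\mathbb E\,\mathrm{KL}\big(P_\Theta(\cdot\mid h,c)\,\|\,Q(\cdot\mid h,c)\big)$. This is $L-L^\star$ averaged over libraries. We consider two kinds of model of size $k$.

*Memory models.* $Q$ is any function of $(M,h,c)$. The memory $M$ is produced from the library before the test document is drawn, and $I(M;\Theta)\le kC$. This includes every network whose weights fit in $R=kC$ nats.

*Prototype models.* $Q(y\mid h,c)=\sum_{j=0}^kp(j\mid h)\,q_j(y\mid c)$ with $q_0=\pi$. The router and prototypes may depend on the library arbitrarily, at infinite precision. Counting prototypes matches the equal-cost assumption in Prediction 1 of Anonymous (2026).

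For a set $S$ of tasks, let $Q_S$ be the Bayesian reader that keeps the tables in $S$ and replaces the others by $\pi$. It is a prototype model of size $|S|$ and a memory model of size $|S|\log(1/\kappa)$.

Define the *value* of task $t$ as

$$v_t=\mathbb E\,w_t^2=\rho_t\,\mathbb E[w_t\mid T=t].\tag{3}$$

The last factor is the probability that a posterior sample names $t$ when $t$ wrote the document. Since $\mathbb Ew_t=\rho_t$, we have $\rho_t^2\le v_t\le\rho_t$. Let $\mathcal V(k)$ be the sum of all but the $\lfloor k\rfloor$ largest values. The symbols $\lesssim,\gtrsim,\asymp$ hide constants that depend only on $\kappa$ and, where present, $z$.

### 3.1 Results

Each heading names the appendix that holds the proof.

**Theorem 1. Need times identifiability (App. B).** *There is a constant $A=A(\kappa)$ with the following property. Let the library be $\kappa$-flat, let $m,k\ge1$, and let $C\ge Am^2k$. Every memory model and every prototype model of size $k$ satisfies*

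$$\mathcal L(Q)\ge\mathcal V(Ak)/A .\tag{4}$$

*If $S$ holds the $k$ tasks of largest value, then $\mathcal L(Q_S)\le A\,\mathcal V(k)$.*

For comparison, let $\mathcal D_k$ be the expected least loss against $P_T$ of $k$ prototypes and the default, when the router is told $T$. This is the quantity that $\varepsilon(R)$ follows in Prediction 1. It obeys the same two bounds with $\rho_t$ in place of $v_t$ (App. B). Identification therefore multiplies each task's contribution to the frontier.

This also changes what a model should store. Anonymous (2026) orders atomic tasks by loss removed per nat of description. A table with content $\Delta_t$ nats per token removes routed loss $\rho_t\Delta_t$ and costs $C\Delta_t$ nats, so that rule orders tables by need.

**Theorem 2. The cost of acquiring by need (App. C).** *For every $z>1$ and $\eta>0$ there are $\tau>0$ and a flat binary library, with $\rho_t\propto t^{-z}$ and two levels of content, such that the following holds. Let $k$ be large, $m=\lceil\tau\log k\rceil$ and $C>m$. Every model that depends only on the $k$ most needed tables has $\mathcal L\gtrsim k^{-(2z-1)/2}$. Some set $S$ of at most $k$ tasks has $\mathcal L(Q_S)\lesssim k^{-(2z-1)+\eta}$.*

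## 4 Case 1: Compressing a Zipfian Library

Let $\rho_t=t^{-z}/\zeta(z)$ with $z>1$, and let all tasks share one $\kappa$-flat row law. For a single token $(c,y)$ of a document, define

$$W=\frac{f_T(c,y)}{g(y)},\qquad\text{where}\quad g(y)=\big(\mathbb E f_1(1,y)^{1/z}\big)^z .$$

Let $W_1,W_2,\dots$ be independent copies of $W$, and put $\Psi(u)=\log\mathbb EW^u$.

**Theorem 3. The exponent depends on the history (App. D).** *For $m,k\ge1$ and $C\ge Am^2k$, the least excess loss at size $k$ in either model class is, up to constant factors,*

$$e_m(k)=k^{1-z}\;\mathbb E\min\{1,\;k^{-z}W_1\cdots W_m\}.\tag{5}$$

*If $k\to\infty$ and $m/\log k\to\tau\in[0,\infty)$, then $e_m(k)=k^{-\gamma(\tau)+o(1)}$, where*

$$\gamma(\tau)=z-1+\max_{0\le u\le1}\big[uz-\tau\Psi(u)\big].\tag{6}$$

Here $\mathcal D_k\asymp k^{1-z}$, so the expectation in Eq. (5) is the factor that Eq. (1) omits. Eq. (6) has three phases.

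*Long histories.* The exponent equals $z-1$ exactly when $\tau\ge\tau_c=z/\mathbb E\log W$.

*Short histories.* For $\tau\le z/\Psi'(1)$, it equals $2z-1-\tau\Psi(1)$. For fixed $m$ and large $k$, $e_m(k)=(\mathbb EW)^mk^{-(2z-1)}$.

*Intermediate histories.* Between these thresholds, the maximizer solves $\Psi'(u)=z/\tau$.

When rows are random permutations of one distribution $p$, we have $\Psi(u)=u\,[D_{1+u}+(z-1)D_{1/z}]$, where $D_\alpha$ is the Rényi divergence of $p$ from uniform. Take $p=(0.8,0.2)$ and the value $z=4/3$ used by Anonymous (2026). Then $\tau_c\approx5.48$, and Eq. (6) gives:

| $\tau=m/\log k$ | 0 | 1 | 2 | 3 | 4 | $\ge\tau_c$ |
|---|---|---|---|---|---|---|
| Optimal exponent | 1.67 | 1.31 | 0.95 | 0.59 | 0.39 | 0.33 |

The routed frontier has exponent $1/3$ throughout.

At fixed document length, attaining $2z-1$ requires no independence between tasks.

**Proposition 1. Arbitrary libraries (App. D).** *Let $P_1,P_2,\dots$ be distributions on a finite set of documents, with $K=\sup_t\sum_xP_t(x)^2/P_1(x)<\infty$. For each $k\ge1$, some mixture $Q$ of at most $2k$ of them satisfies*

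$$\mathrm{KL}\Big(\sum_t\rho_tP_t\,\Big\|\,Q\Big)\le\frac{K}{\rho_1k}\Big(\sum_{t>k}\rho_t\Big)^2 .$$

For Zipfian needs this is $O(Kk^{-(2z-1)})$. It covers Markov tasks on a tree, although $K$ may be exponential in the document length. Flat libraries have $K\le\kappa^{-2(m+1)}$ for every $C$, so by Theorem 3 the exponent in this guarantee cannot be raised.

## 5 Case 2: Learning the Library from Unlabeled Documents

Keep the library of § 4. A learner knows the needs and the row law, has unlimited memory, and sees $n$ independent documents without task labels. Its *document loss* is its excess loss summed over the $m+1$ positions of a fresh document. Put $\bar e(k)=\sum_{i=1}^me_i(k)$, and let $k_n$ be the least positive integer $k$ with $n\,\bar e(k)\le kC$.

**Theorem 4. Data scaling (App. E).** *There is $A'=A'(\kappa,z)$ such that, if $m\ge1$, $k_n\ge2$ and $C\ge A'm^2k_n$, the least document loss is of order $\bar e(k_n)\asymp k_nC/n$. If also $k_n\to\infty$ and $m/\log k_n\to\tau<\infty$, it equals*

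$$(n/C)^{-\gamma(\tau)/(1+\gamma(\tau))+o(1)} .$$

The data exponent runs from $1-1/(2z)$ for short documents to $1-1/z$ for long ones. Matching the best model of size $k$ takes $Ck^{2z+o(1)}$ documents at $\tau=0$, and $Ck^{z+o(1)}$ at $\tau\ge\tau_c$.

## 6 Conclusion

In flat libraries with enough cues, the routed frontier gives the optimal excess loss, up to constants in loss and size, once each need is multiplied by an identification probability. For identically distributed Zipfian tasks, Eq. (1) has the right exponent precisely when $m/\log k$ reaches $\tau_c$. Below that threshold the exponent improves, up to $2z-1$, and no architecture with the same memory improves it further.

Our lower bounds need independent tables, distinct cues, and a number of cues that grows with the model. They do not cover the 243-row Markov tree of Anonymous (2026), and they do not dispute its measurements. Whether gradient training attains these optima remains open. Fitting a separate scaling exponent at each token position would test it.

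## 7 AI USE STATEMENT

An AI system produced the results and the text. No experiments were run, and the proofs have not been machine-checked.

## A THE CONFUSION MATRIX

Setting: a $\kappa$-flat library and $m\ge1$.

Let $\mathbb E_0$ denote expectation when the history's symbols are drawn independently from $\pi$, independently of the library. By Eq. (2), $\mathbb E\varphi=\mathbb E_0[Z\varphi]$ for any bounded $\varphi(\Theta,h)$. Write $\mathbb E_h=\mathbb E_0[\,\cdot\mid h]$. Under $\mathbb E_h$ the $X_t$ are independent with means $\rho_t$. Put $Z_{-t}=Z-X_t$ and $c_0=\kappa^3/4$.

**Lemma 1 (diagonal domination).** *For every finitely supported vector $a$, $\;\mathbb E(a\cdot w)^2\ge c_0\sum_ta_t^2v_t$.*

*Proof.* We have

$$\mathbb E(a\cdot w)^2=\mathbb E_0\frac{(a\cdot X)^2}{Z}=\int_0^\infty\mathbb E_0\big[(a\cdot X)^2e^{-uZ}\big]\,du .$$

Fix $h$ and $u$. Tilting by $e^{-uZ}$ keeps the $X_t$ independent, so the tilted second moment of $a\cdot X$ is at least the sum of the tilted variances of the $a_tX_t$. Let $X_t'$ be an independent copy of $X_t$ under $\mathbb E_h$. Writing each variance as half a mean squared difference gives

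$$\mathbb E_h\big[(a\cdot X)^2e^{-uZ}\big]\ge\sum_t\frac{a_t^2}{2\,\mathbb E_he^{-uX_t}}\;\mathbb E_h\big[(X_t-X_t')^2e^{-u(Z+X_t')}\big].$$

Use $\mathbb E_he^{-uX_t}\le1$ and integrate over $u$. The coefficient of $a_t^2$ is at least

$$\frac12\mathbb E_0\frac{(X_t-X_t')^2}{X_t+X_t'+Z_{-t}}\ge\frac12\mathbb E_0\Big(\sqrt{X_t+Z_{-t}}-\sqrt{X_t'+Z_{-t}}\Big)^2=\mathbb E_0\operatorname{Var}_0\big(\sqrt Z\mid h,Z_{-t}\big).$$

Write $X_t=\xi f$ with $f=f_t(c_1,y_1)$, and condition also on $\xi$. This can only lower the expected variance. On $[\kappa,1/\kappa]$, the map $f\mapsto\sqrt{\xi f+Z_{-t}}$ has slope at least $\xi/(2\sqrt{\xi/\kappa+Z_{-t}})$. Since $\operatorname{Var}f\ge\kappa$, the conditional variance is at least

$$\frac{\kappa\,\xi^2}{4(\xi/\kappa+Z_{-t})}=c_0\frac{(\xi/\kappa)^2}{\xi/\kappa+Z_{-t}}\ge c_0\frac{X_t^2}{Z}.$$

The last step uses $X_t\le\xi/\kappa$. Finally, $\mathbb E_0[X_t^2/Z]=v_t$. □

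Lemma 1 averages over libraries, but a model is fitted to one library. To control the difference, draw the history's cues from a fixed set $\mathcal A$ with $|\mathcal A|\ge\kappa^{-6}m^2$, and define $G_{tr}=\mathbb E[w_tw_r\mid\Theta]$. The mean of $G$ does not depend on $\mathcal A$. Put $\beta=2\kappa^{-6}m^2/|\mathcal A|$.

**Lemma 2 (concentration).** $\operatorname{Var}G_{tr}\le\beta v_tv_r$.

*Proof.* $G_{tr}$ is the average of $\Phi_h=X_tX_r/Z$ over histories drawn as in $\mathbb E_0$. Redrawing all rows at one cue multiplies each $X_t$, and hence $Z$, by a factor in $[\kappa^2,\kappa^{-2}]$. It therefore changes $\Phi_h$ by a factor of at most $\kappa^{-6}$.

Let two independent histories $h,h'$ share $J$ cues. Redrawing those cues inside $\Phi_h$ makes it independent of $\Phi_{h'}$, so

$$\mathbb E_\Theta[\Phi_h\Phi_{h'}]\le\kappa^{-6J}\,\mathbb E_\Theta\Phi_h\;\mathbb E_\Theta\Phi_{h'} .$$

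The last two factors depend only on the symbols, which are independent of $J$. Hence $\mathbb EG_{tr}^2\le\mathbb E[\kappa^{-6J}]\,(\mathbb EG_{tr})^2$. From $\mathbb E\binom Ji\le\binom mi(m/|\mathcal A|)^i$ we get

$$\mathbb E\,\kappa^{-6J}\le\big(1+\kappa^{-6}m/|\mathcal A|\big)^m\le1+\beta .$$

Cauchy–Schwarz gives $(\mathbb EG_{tr})^2\le v_tv_r$. □

Now restrict $G$ to a finite set $U$ of tasks. For a positive semidefinite matrix $H$, let $H\wedge\lambda$ be $H$ with its eigenvalues capped at $\lambda>0$. Put $V(\lambda)=\sum_{t\in U}\min(v_t,\lambda)$.

**Lemma 3 (spectrum).** $\mathbb E\operatorname{tr}(G\wedge\lambda)\ge c_0V(\lambda)-\beta V(\lambda)^2/(2\lambda)$.

*Proof.* Let $\alpha$ be diagonal with $\alpha_{tt}=\min(1,\lambda/v_t)^{1/2}$, and put $\Gamma=\alpha G\alpha$. It has the eigenvalues of $G^{1/2}\alpha^2G^{1/2}\preceq G$, so $\operatorname{tr}(G\wedge\lambda)\ge\operatorname{tr}(\Gamma\wedge\lambda)$.

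By Lemma 1, $\mathbb E\Gamma\succeq D=c_0\operatorname{diag}(\min(v_t,\lambda))$, and $D\preceq(\lambda/2)\mathrm{Id}$. By Lemma 2, $\Delta=\Gamma-\mathbb E\Gamma$ has $\mathbb E\|\Delta\|_F^2\le\beta V(\lambda)^2$. Let $\Pi$ project onto the eigenvectors of $\Gamma$ with eigenvalue above $\lambda$, and let $r$ be its rank. Then

$$\begin{aligned}\operatorname{tr}(\Gamma\wedge\lambda)&=\operatorname{tr}\big(\Gamma(\mathrm{Id}-\Pi)\big)+\lambda r\\&\ge\operatorname{tr}D+\operatorname{tr}\Delta+\lambda r/2-\sqrt r\,\|\Delta\|_F\\&\ge c_0V(\lambda)+\operatorname{tr}\Delta-\|\Delta\|_F^2/(2\lambda).\end{aligned}$$

Take expectations. □

## B Proof of Theorem 1

Setting: App. A. Write $\Theta_U$ for the tables in $U$, and $\mathcal V_U(k)$ for the sum of the values in $U$ without the $\lfloor k\rfloor$ largest.

**Lower bound, precise statement.** *Let $U$ be finite and $C\ge Am^2k$. Let $Q$ be a prototype model of size $k$, or a function of $(M,h,c)$ for a memory with $I(M;\Theta_U\mid\Theta_{U^c})\le kC$. Then*

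$$\mathcal L(Q)\ge\mathcal V_U(Ak)/A.\tag{B.1}$$

Eq. (4) follows by letting $U$ increase to all tasks, since $I(M;\Theta_U\mid\Theta_{U^c})\le I(M;\Theta)$.

*Reduction to least squares.* Split the cues at random into $\mathcal A$ and $\mathcal B$, with $b=|\mathcal B|=\lceil C/2\rceil$. Drawing the history from $\mathcal A$ and the query from $\mathcal B$ leaves their joint law unchanged. It suffices to bound the loss for each fixed split.

Fix a symbol $y_0$ and let $\sigma_t^2=\operatorname{Var}f_t(c,y_0)$. Define the $U\times\mathcal B$ matrix $Y_{tc}=(f_t(c,y_0)-1)/\sigma_t$, with columns $Y_c$. Its entries are independent and centered, have unit variance, and are bounded by $\kappa^{-3/2}$. Let $\Theta^\circ$ consist of all table rows outside $U\times\mathcal B$. Given $\Theta^\circ$, the history is independent of the remaining rows and of $M$.

Put $a=(\sigma_tw_t)_{t\in U}$ and $H=\mathbb E[aa^\top\mid\Theta^\circ]$. The ordered eigenvalues of $H$ are at least $\kappa$ times those of $G$. We can write

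$$P_\Theta(y_0\mid h,c)/\pi(y_0)=a\cdot Y_c+\phi,$$

where $a$ and $\phi$ are functions of $(\Theta^\circ,h,c)$. Let $r=Q(y_0\mid h,c)/\pi(y_0)-\phi$ and $\mathcal E=\mathbb E(a\cdot Y_c-r)^2$. Pinsker's inequality gives $\mathcal L\ge2\kappa^2\mathcal E$. For both model classes we show that, for every $\lambda>0$,

$$\mathcal E\ge\tfrac14\,\mathbb E\operatorname{tr}(H\wedge\lambda)-4\kappa^{-3}k\lambda.\tag{B.2}$$

*Memory models.* Let $\hat Y=\mathbb E[Y\mid M,\Theta^\circ]$ and $\Sigma_c=\mathbb E[\hat Y_c\hat Y_c^\top\mid\Theta^\circ]\preceq\mathrm{Id}$. The best choice of $r$ is $a\cdot\hat Y_c$. Its error at query $c$ is

$$\mathbb E\operatorname{tr}\big(H(\mathrm{Id}-\Sigma_c)\big)\ge\mathbb E\operatorname{tr}\big((H\wedge\lambda)(\mathrm{Id}-\Sigma_c)\big)\ge\mathbb E\operatorname{tr}(H\wedge\lambda)-\lambda\,\mathbb E|\hat Y_c|^2 .$$

Pinsker's inequality, independence of the entries, and the chain rule give in turn

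$$\sum_{t,c}\mathbb E\hat Y_{tc}^2\le2\kappa^{-3}\sum_{t,c}I(Y_{tc};M\mid\Theta^\circ)\le2\kappa^{-3}I(Y;M\mid\Theta^\circ)\le2\kappa^{-3}kC .$$

Averaging over the $b\ge C/2$ queries proves Eq. (B.2).

*Prototype models.* Redraw the rows in $U\times\mathcal B$ independently. The new library and its model give $Y'$ and $r'$, with the same mean squared error $\mathcal E$. Put $\tilde Y=(Y-Y')/\sqrt2$ and $\tilde r=(r-r')/\sqrt2$. Then $\mathbb E(a\cdot\tilde Y_c-\tilde r)^2\le2\mathcal E$.

The term $\phi$ cancels in $\tilde r$. As a function of $c$, $\tilde r$ therefore lies in the span of the vectors $q_j(y_0\mid\cdot)-\pi(y_0)$ of the two models. This span has dimension at most $2k$ and does not depend on $h$. Let $\Pi$ project onto it, and put $N=\tilde Y^\top(H\wedge\lambda)\tilde Y/b$. Since $H\succeq H\wedge\lambda$,

$$2\mathcal E\ge\mathbb E\operatorname{tr}\big(N(\mathrm{Id}-\Pi)\big)\ge\mathbb E\big[\operatorname{tr}N-\sqrt{2k}\,\|N\|_F\big].$$

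Condition on $\Theta^\circ$ and let $s=\operatorname{tr}(H\wedge\lambda)$. Then $\mathbb E\operatorname{tr}N=s$. Each off-diagonal entry of $bN$ has second moment $\|H\wedge\lambda\|_F^2\le\lambda s$. Each diagonal entry has second moment at most $(3+\max_t\mathbb E\tilde Y_{tc}^4)s^2\le5\kappa^{-3}s^2$. For $b\ge160\kappa^{-3}k$ it follows that

$$\sqrt{2k}\;\mathbb E\|N\|_F\le\sqrt{2k\lambda s}+s\sqrt{10\kappa^{-3}k/b}\le s/2+2k\lambda .$$

Hence $2\mathcal E\ge\mathbb Es/2-2k\lambda$, which implies Eq. (B.2).

*Choosing the cap.* Eq. (B.2) and Lemma 3 give

$$\mathcal E\ge\frac\kappa4\Big(c_0V(\lambda)-\frac{\beta V(\lambda)^2}{2\lambda}\Big)-4\kappa^{-3}k\lambda .$$

Let $A_0=64\kappa^{-4}/c_0$ and take $A\ge A_0$. If $|U|\le A_0k$, Eq. (B.1) is trivial. Otherwise $V(\lambda)/\lambda$ runs continuously from $|U|$ to $0$, so some $\lambda$ has $V(\lambda)=A_0k\lambda$. For $A$ large, $C\ge Am^2k$ ensures $\beta A_0k\le c_0$, along with the conditions on $|\mathcal A|$ and $b$. Then $\mathcal E\ge\kappa c_0V(\lambda)/16$. At most $A_0k$ tasks in $U$ have $v_t\ge\lambda$, so $V(\lambda)\ge\mathcal V_U(A_0k)$. Enlarging $A$ gives Eq. (B.1). □

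**Upper bound, precise statement.** *For every set $S$, every $m\ge0$ and every $C>m$,*

$$\mathcal L(Q_S)\le5\kappa^{-2}\sum_{t\notin S}v_t.\tag{B.3}$$

*Proof.* Let $w_t'$ be the weight that $Q_S$ puts on $t\in S$, and set $w_t'=0$ for $t\notin S$. Then $Q_S/\pi=1+\sum_tw_t'(f_t-1)\ge\kappa$. The entries $f_t-1$ at the query are independent of each other and of $(w,w')$. They are centered, with variance at most $1/\kappa$. Bounding KL by $\chi^2$ gives $\mathcal L(Q_S)\le\kappa^{-2}\,\mathbb E|w-w'|^2$.

Tasks outside $S$ contribute $\sum_{t\notin S}v_t$ to $\mathbb E|w-w'|^2$. For $t\in S$ we have $w_t'=\mathbb E[w_t\mid h,\Theta_S]$, because every omitted task has mean likelihood ratio one. Any other function of $(h,\Theta_S)$ has at least as much squared error. Compare with $X_t/\bar Z$, where $\sqrt{\bar Z}=\mathbb E_0[\sqrt Z\mid h,\Theta_S]$. Since $\sum_{t\in S}X_t\le\min(Z,\bar Z)$,

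$$Z\sum_{t\in S}\Big(\frac{X_t}Z-\frac{X_t}{\bar Z}\Big)^2\le\frac{(Z-\bar Z)^2}{\max(Z,\bar Z)}\le4\big(\sqrt Z-\sqrt{\bar Z}\big)^2 .$$

The Efron–Stein inequality states that $\operatorname{Var}\varphi\le\sum_t\mathbb E(\varphi-\varphi_t)^2$ when $\varphi$ is a square-integrable function of independent variables and $\varphi_t$ does not depend on the $t$-th (Boucheron et al., 2013, Theorem 3.1). Martingale convergence extends it to countably many variables. Apply it to the omitted tables, given $(h,\Theta_S)$:

$$\mathbb E_0\big(\sqrt Z-\sqrt{\bar Z}\big)^2\le\sum_{t\notin S}\mathbb E_0\big(\sqrt Z-\sqrt{Z_{-t}}\big)^2\le\sum_{t\notin S}\mathbb E_0\frac{X_t^2}{Z}=\sum_{t\notin S}v_t .\qquad\square$$

**The routed frontier.** If the router sees $T$, replace $h$ by $T$ in the prototype argument. Then $w$ is the indicator vector of $T$ and $G=\operatorname{diag}(\rho)$, so Lemma 3 holds trivially with $v_t=\rho_t$. This gives the lower bound on $\mathcal D_k$. For the upper bound, keep the $k$ most needed tables and send the rest to $\pi$, at loss at most $\log(1/\kappa)$ each.

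## C Proof of Theorem 2

Setting: two symbols and uniform $\pi$. Each row of task $t$ is a random ordering of $(1\pm\delta_t)/2$. Take $\delta_t=1/2$ when $t$ is a perfect square, and $\delta_t=\delta$ otherwise. Let $\Delta=\mathrm{KL}((3/4,1/4)\|\pi)$ and $\tau=2z/\Delta$. Choose $\delta\in(0,1/2)$ with $\tau\log\frac{1+\delta^2}{1-\delta}\le\eta$. The library is $\delta^2$-flat.

*Acquiring by need.* Suppose a model depends only on the first $k$ tables. The other tasks' entries at the query are centered, and independent of each other, of $w$ and of the prediction. Pinsker's inequality gives $\mathcal L\ge2\kappa^3\sum_{t>k}v_t$.

Let $t\in(k,4k]$ be a square. Given $T=t$, the history and table $t$, the mean of $Z_{-t}$ is at most one. By Jensen's inequality,

$$\mathbb E[w_t\mid T=t]\ge\mathbb E\big[X_t/(X_t+1)\mid T=t\big].$$

Given $T=t$, the law of large numbers gives $\log(X_t/\rho_t)=(2z+o(1))\log k$ in probability. The right side thus tends to one, uniformly over these $t$. There are at least $\sqrt k-1$ of them, so $\mathcal L\gtrsim k^{1/2-z}$.

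*A better set.* Let $S$ contain the first $\lfloor k/2\rfloor$ tasks and the first $\lfloor k/2\rfloor$ squares. The omitted squares have total need $O(k^{1-2z})$, which bounds their total value. For a nonsquare $t$, the bound $Z\ge X_2\ge\rho_2(1-\delta)^m$ gives

$$v_t=\mathbb E_0\frac{X_t^2}{Z}\le\frac{\rho_t^2}{\rho_2}\Big(\frac{1+\delta^2}{1-\delta}\Big)^m\lesssim\rho_t^2k^\eta .$$

Sum over the omitted tasks and apply Eq. (B.3). □

## D Proofs of Theorem 3 and Proposition 1

Setting: § 4. Write $\iota_m(t)=\mathbb E\min\{1,t^{-z}W_1\cdots W_m\}$.

*The competing mass.* Fix $h$ and put $s=\prod_ig(y_i)/\zeta(z)$. Under $\mathbb E_h$, the ratios $F_t=X_t/\rho_t$ are i.i.d., with $\mathbb E_h(F_t/\zeta(z))^{1/z}=s^{1/z}$. Comparing sums with integrals gives, for $x>0$,

$$\sum_r\mathbb P_h(X_r>x)\ge(s/x)^{1/z}-1,\qquad\sum_r\mathbb E_h\min(1,X_r/x)\le\frac z{z-1}(s/x)^{1/z}.$$

By the first bound and independence, $\mathbb P_h(Z_{-t}\le x)\le\exp(2-(s/x)^{1/z})$. Hence $\mathbb E_h[1/Z_{-t}]\lesssim1/s$. The second sum bounds $\mathbb P_h(Z_{-t}>x)$, so $Z_{-t}\le(2z/(z-1))^zs$ with probability at least one half. Since $Z_{-t}$ is independent of $X_t$, these two facts give

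$$\mathbb E_h\Big[\frac{X_t}{X_t+Z_{-t}}\,\Big|\,X_t\Big]\asymp\min(1,X_t/s).$$

*Values.* We have $X_t/s=t^{-z}\prod_if_t(c_i,y_i)/g(y_i)$. Weighting $\mathbb E_0$ by $F_t$ makes the $m$ factors independent copies of $W$. Therefore

$$v_t=\rho_t\,\mathbb E_0[F_tX_t/Z]\asymp\rho_t\,\iota_m(t).\tag{D.1}$$

The function $\iota_m$ is nonincreasing, and $\iota_m(at)\ge a^{-z}\iota_m(t)$ for $a\ge1$. It follows that

$$\mathcal V(k)\asymp\sum_{t>k}\rho_t\,\iota_m(t)\asymp e_m(k),\qquad a^{1-2z}e_m(k)\le e_m(ak)\le e_m(k).\tag{D.2}$$

Constant factors in size thus cost constant factors in loss. Eq. (4) gives the lower bound in Eq. (5). Eq. (B.3), applied to the first $\lfloor k/\log(1/\kappa)\rfloor$ tasks, gives the upper bound for both classes.

*The exponent.* The variable $W$ takes finitely many values in $[\kappa,\kappa^{-2}]$. If $\tau=0$, this gives $\iota_m(k)=k^{-z+o(1)}$. If $\tau>0$, let $\bar x$ be the mean of $\log W_1,\dots,\log W_m$, so that

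$$\iota_m(k)=e^{o(m)}\,\mathbb E\exp\big(m\min(0,\bar x-z/\tau)\big).$$

Cramér's theorem and Varadhan's lemma state that, for continuous $\varphi$, $m^{-1}\log\mathbb Ee^{m\varphi(\bar x)}\to\max_x[\varphi(x)-\Psi^*(x)]$ (Dembo & Zeitouni, 1998, Theorems 2.2.3 and 4.3.1). Here $\Psi^*$ is the convex conjugate of $\Psi$, and $x$ ranges over the convex hull of the values of $\log W$. Thus

$$\frac{\log\iota_m(k)}m\to\max_x\min_{0\le u\le1}\big[u(x-z/\tau)-\Psi^*(x)\big]=\min_{0\le u\le1}\big[\Psi(u)-uz/\tau\big].$$

The minimax theorem applies because both intervals are compact and the bracket is continuous, concave in $x$ and linear in $u$. Multiplying by $\tau$ gives Eq. (6).

The three phases follow from the derivative of the concave function $uz-\tau\Psi(u)$ at $u=0$ and $u=1$. Note that $\Psi'(0)=\mathbb E\log W>0$, because $g\le1$ and the rows have positive mean divergence from $\pi$. □

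**Proof of Proposition 1.** Let $\bar\rho=\sum_{t>k}\rho_t$. Keep the first $k$ components with their weights. Draw $k$ further tasks independently from the normalized tail, and give each weight $\bar\rho/k$. The resulting $Q(x)$ is unbiased for $P(x)=\sum_t\rho_tP_t(x)$, and $Q\ge\rho_1P_1$. Hence

$$\mathbb E\,\mathrm{KL}(P\|Q)\le\sum_x\frac{\operatorname{Var}Q(x)}{\rho_1P_1(x)}\le\frac{\bar\rho}{\rho_1k}\sum_{t>k}\rho_t\sum_x\frac{P_t(x)^2}{P_1(x)}\le\frac{K\bar\rho^2}{\rho_1k}.$$

Some draw attains this bound. □

## E Proof of Theorem 4

Setting: § 5. Here $P_\Theta$ and $Q_S$ denote laws of whole documents. They give the cues the same law, so by the chain rule the document loss of $Q_S$ is $\mathbb E\,\mathrm{KL}(P_\Theta\|Q_S)$.

*Preliminaries.* The posterior is a martingale in the history length, so each $v_t$ is nondecreasing in that length. The values at length zero are therefore bounded by those at length one. If $S$ contains the first $k$ tasks, Eqs. (B.3) and (D.1) give

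$$\mathbb E\,\mathrm{KL}(P_\Theta\|Q_S)\lesssim\bar e(k).\tag{E.1}$$

Minimality of $k_n\ge2$ and Eq. (D.2) give $\bar e(k_n)\le k_nC/n<2\bar e(k_n-1)\lesssim\bar e(k_n)$.

*Lower bound.* Let $M$ be the training set, and let $U=\{N+1,\dots,2N\}$ with $N\ge k_n$. Mutual information is at most the mean divergence from any reference law. Taking $Q_{U^c}^{\otimes n}$ as the reference,

$$I(M;\Theta_U\mid\Theta_{U^c})\le n\,\mathbb E\,\mathrm{KL}(P_\Theta\|Q_{U^c})\le A_1k_nC,$$

where $A_1\ge1$ depends only on $\kappa$ and $z$. Set $k=A_1k_n$ and $N=\lceil2Ak\rceil$. With $A'=AA_1$, Eq. (B.1) applies at each history length $i=1,\dots,m$. At least $N/2$ tasks count toward $\mathcal V_U(Ak)$, so by Eqs. (D.1) and (D.2) the loss at length $i$ is $\gtrsim e_i(N)\gtrsim e_i(k_n)$. Sum over $i$.

*Upper bound.* Let $S$ hold the first $k_n$ tasks. Then $\Theta_S$ has at most $\kappa^{-k_nC}$ possible values. Let $\bar Q$ be the uniform mixture of $Q_S^{\otimes n}$ over them. Retaining only the true component gives

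$$\mathbb E\,\mathrm{KL}(P_\Theta^{\otimes n}\|\bar Q)\le k_nC\log(1/\kappa)+n\,\mathbb E\,\mathrm{KL}(P_\Theta\|Q_S)\lesssim k_nC .$$

By the chain rule, the left side is the sum over $j=0,\dots,n-1$ of the document losses of $\bar Q$ conditioned on $j$ training documents. One of these $n$ learners has loss $\lesssim k_nC/n$.

*Exponent.* Monotonicity of the values gives $e_m(k)\le\bar e(k)\lesssim m\,e_m(k)$. Thus $\bar e(k_n)=k_n^{-\gamma(\tau)+o(1)}$ and $n/C=k_n^{1+\gamma(\tau)+o(1)}$. Eliminating $k_n$ completes the proof. □
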